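# A circle law for the reservoir of timescales in noisy mean-field networks with strong self-couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random neural networks whose units have different self-couplings produce activity on many timescales. The existing formula for these timescales treats a slow unit as a probe that does not act back on the network. Here we solve the stationary mean-field equations in the opposite regime, where slow units generate the entire recurrent input. Each unit receives independent white noise of fixed positive strength. The self-couplings have a positive continuous density on the half-line and finite variance, and are multiplied by a factor that tends to infinity. In this limit we prove, for every stationary state and every positive gain, that the population autocorrelation $C(\tau)$ and the fraction $n(\tau)$ of units that have switched within time $\tau$ obey $C^2+n^2=1$. We also find each unit's autocorrelation and the exponential order of its switching time. The limit saturates the mean-field stability condition on a continuum of timescales, without tuning.

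## I. Introduction

Neurons recorded in a single circuit can differ in their correlation times by orders of magnitude [1–3]. Stern, Istrate and Mazzucato [4] proposed a network explanation. They represented each cluster of neurons by a rate unit that excites itself, coupled the units at random as in [5,6], and let the self-coupling $s$ vary between units. A unit with large $s$ is bistable, and input fluctuations switch it at rare times. Their simulations display a wide reservoir of timescales.

Their analytic treatment concerns a vanishing fraction of slow units in a fast network. There a colored-noise approximation gives a switching time whose logarithm grows like $s^2$. A reservoir, however, contains a finite fraction of slow units. Their output is the input of all the others, so the field that drives the switching contains every timescale that one is trying to compute. This self-consistent problem was treated only numerically in [4].

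We solve it in the limit of strong, continuously distributed self-couplings. As in [4], we work with the stationary mean-field equations. We add white noise, which supplies the fast fluctuations that the chaotic population supplies in [4]. We make no ansatz about the autocorrelation, and do not assume that it decays or is monotone.

We find that each unit takes the sign of those components of the recurrent input that are slower than its own switching time. Self-consistency then reduces to an Abel equation, whose solution is a quarter circle independent of the gain, the noise strength and the self-coupling distribution. This solution is marginally stable at every level of the hierarchy of timescales. Finally, the quadratic law for the switching time is replaced by an explicit variational formula that involves all the faster units.

## II. Random networks with strong self-couplings

The network obeys

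$$dx_i=\Big[-x_i+s_i\phi(x_i)+g\sum_{j=1}^N J_{ij}\phi(x_j)\Big]dt+\sqrt2\,\sigma\,dB_i .\tag{1}$$

Here $\phi=\tanh$, the $J_{ij}$ are independent centered Gaussians of variance $1/N$, and the $B_i$ are independent Brownian motions. The following assumptions hold throughout:

- The gain $g>0$ and the noise strength $\sigma>0$ are fixed.
- The self-couplings are $s_i=\Lambda a_i$, where the $a_i>0$ have distribution function $F$.
- $F$ has a continuous positive density on $(0,\infty)$ and a finite second moment.

The lognormal distribution used in [4] is an example. Unless stated otherwise, limits are taken as $\Lambda\to\infty$.

The stationary mean-field equations for $N=\infty$ are [4,7]

$$dx_a=[-x_a+\Lambda a\,\phi(x_a)+\eta]\,dt+\sqrt2\,\sigma\,dB,\tag{2}$$

$$\langle\eta(0)\eta(\tau)\rangle=g^2C(\tau),\qquad C=\int C_a\,dF(a),\qquad C_a(\tau)=\langle\phi(x_a(0))\phi(x_a(\tau))\rangle .\tag{3}$$

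The field $\eta$ is a centered stationary Gaussian process independent of $B$, and $x_a$ is the stationary solution of (2). We call a continuous solution $C$ of (2)–(3) a *stationary state*. Appendix A shows that $x_a$ is uniquely determined by $(\eta,B)$ and that a stationary state exists for every $\Lambda$. Our results hold for any choice of stationary states.

It is convenient to filter the input. Put

$$h(t)=\int_{-\infty}^te^{u-t}\eta(u)\,du,\qquad \xi(t)=\sqrt2\,\sigma\int_{-\infty}^te^{u-t}dB(u),\qquad y=h+\xi .$$

With $s=\Lambda a$, Eq. (2) becomes

$$x=y+sw,\qquad \dot w=-w+\phi(y+sw),\qquad |w|\le1 .\tag{4}$$

A unit rests near $w=\pm1$ and switches when $y$ reaches about $\mp s$. We therefore measure time by the height that $y$ attains. Let

$$M(T)=\Big\langle\max_{[0,T]}y\Big\rangle,\qquad T_b=\min\{T:M(T)=\Lambda b\}.\tag{5}$$

A lag $\tau$, which may depend on $\Lambda$, *has level* $b$ if $M(\tau)/\Lambda\to b$. The *slow field* $z_b$ is the part of $h$ with frequencies $|\omega|\le1/T_b$. It is independent of $y-z_b$.

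## III. A circle law for the autocorrelation

Let $\Theta_a$ be the first time $t\geq0$ by which $x_a$ has visited both $x\ge\Lambda a/2$ and $x\le-\Lambda a/2$. The fraction of units that have switched within time $\tau$ is

$$n(\tau)=\int P(\Theta_a\le\tau)\,dF(a).$$

Set $Q(a)=\sqrt{1-F(a)^2}$.

**Theorem 1.** Under the assumptions of Sec. II, uniformly in $\tau\ge0$,

$$C(\tau)=\sqrt{1-n(\tau)^2}+o(1),\tag{6}$$

and for each $a>0$,

$$C_a(\tau)=\frac2\pi\arcsin\min\Big\{1,\frac{\sqrt{1-n(\tau)^2}}{Q(a)}\Big\}+o(1).\tag{7}$$

If each unit simply forgot its state upon switching, one would have $C=1-n$. By (6), when half of the units have switched the correlation is still $\sqrt3/2$, however small the fixed gain is. The reason is that a unit that has switched keeps following the slower ones. The next proposition, proved in Appendices A–C, makes this precise.

**Proposition.** Every sequence $\Lambda\to\infty$ has a subsequence along which $\langle z_b^2\rangle\to q(b)$ for all $b>0$. The function $q$ is continuous and strictly decreasing, with $q(0):=q(0+)=g^2$. Along this subsequence:

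1. For $0<\delta<a$, $P(T_{a-\delta}<\Theta_a<T_{a+\delta})\to1$.
2. If $\tau$ has level $b<\infty$, then $g^2C(\tau)\to q(b)$ and $\langle z_a(0)z_a(\tau)\rangle\to q(\max\{a,b\})$. If $b=\infty$, both quantities are at most $q(\infty)+o(1)$ in modulus.
3. For each $a>0$, $\phi(x_a(0))-\operatorname{sgn}z_a(0)\to0$ in mean square.

*Proof of Theorem 1.* Work along such a subsequence and put $p=q/g^2$. At a lag of level $b<\infty$, parts 2 and 3 and the arcsine formula for Gaussian signs give

$$C_a(\tau)\to\frac2\pi\arcsin\min\{1,p(b)/p(a)\}.$$

Integrate over $a$ and write $k=p(b)$. For every $k\in(p(\infty),1)$ we get

$$1-k=\frac2\pi\int_{p(a)>k}\arccos\frac{k}{p(a)}\,dF(a).\tag{8}$$

Since $\arccos(k/p)=\int_k^p(p^2-t^2)^{-1/2}dt$, it follows that

$$\int_{p(a)>t}\frac{dF(a)}{\sqrt{p(a)^2-t^2}}=\frac\pi2$$

for almost every $t\in(p(\infty),1)$. Multiply by $t/\sqrt{t^2-k^2}$, integrate over $k<t<1$, and use

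$$\int_k^p\frac{t\,dt}{\sqrt{(p^2-t^2)(t^2-k^2)}}=\frac\pi2 .$$

The result is $F(b)=\sqrt{1-k^2}$. Hence

$$q(b)=g^2Q(b)\tag{9}$$

for every subsequence, and in particular $q(\infty)=0$.

By part 1, $n(\tau)\to F(b)$ at level $b$. This proves (6) and (7) for lags of any level in $[0,\infty]$. Every sequence of lags has a subsequence with a level, so the convergence is uniform. ∎

## IV. Marginal stability without tuning

At level $b$, the units with $a>b$ are frozen, while those with $a<b$ fluctuate around a mean set by $z_b$. By part 3 of the Proposition and (9), the conditional mean of $\phi(x_a(0))$ given $z_b(0)$ is $m_{ab}(z_b(0))+o(1)$ in mean square, where

$$m_{ab}(z)=\operatorname{erf}\frac{z}{\sqrt{2g^2[Q(a)-Q(b)]}} .$$

Thus the faster units act as a random network with transfer functions $m_{ab}$. The usual stability condition for a fixed point of such a network is that $g^2$ times the mean squared slope be at most one [4–6].

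**Corollary.** For every $b>0$, with $z$ a centered Gaussian of variance $g^2Q(b)$,

$$g^2\int_0^b\langle m_{ab}'(z)^2\rangle\,dF(a)=1 .\tag{10}$$

*Proof.* A Gaussian integral gives

$$g^2\langle m_{ab}'^2\rangle=\frac{2}{\pi\sqrt{Q(a)^2-Q(b)^2}}=\frac{2}{\pi\sqrt{F(b)^2-F(a)^2}},$$

and this integrates to one. ∎

The stability condition is therefore saturated at all levels simultaneously, for any $g$, $\sigma$ and $F$ allowed in Sec. II.

## V. Switching times in the self-consistent field

By (9), the part of $y$ that is faster than unit $a$ has limiting variance

$$V(a)=\sigma^2+g^2\big[1-\sqrt{1-F(a)^2}\,\big].$$

Minimizing over absolutely continuous functions $f$, define

$$L(a)=\min\Big\{\frac12\int_0^{V(a)}f'(v)^2dv:\ f(0)=0,\ \ f(V(b))\ge b\ \text{ for }0\le b\le a\Big\}.\tag{11}$$

**Theorem 2.** Under the assumptions of Sec. II, $L$ is a continuous increasing bijection of $[0,\infty)$. For each $a>0$, $\Lambda^{-2}\log T_a\to L(a)$, and

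$$\Lambda^{-2}\log\Theta_a\to L(a)\quad\text{in probability.}\tag{12}$$

Consequently, if $\Lambda^{-2}\log\tau\to L(b)$, then $n(\tau)\to F(b)$ and $C(\tau)\to Q(b)$.

The proof is in Appendix D. Three consequences follow.

First, by the Cauchy–Schwarz inequality $L(a)\ge a^2/2V(a)$. Equality holds exactly when the straight line is admissible in (11), that is, when $b/V(b)\le a/V(a)$ for all $b\le a$. In that case

$$\log\Theta_a\sim\frac{s^2}{2\big[\sigma^2+g^2\big(1-\sqrt{1-F(a)^2}\big)\big]} .\tag{13}$$

For a lognormal $F$ this holds for all $a$ when $g/\sigma$ is small enough. Equation (13) has the quadratic form found in [4], but its coefficient depends on the rank $F(a)$ of the unit. When the line is not admissible, switching is exponentially slower than (13) predicts.

Second, the correlations are ultrametric in time. Uniformly in $\tau_1,\tau_2\ge0$,

$$C(\tau_1+\tau_2)=\min\{C(\tau_1),C(\tau_2)\}+o(1).$$

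Third, the two measures of a timescale used in [4] separate. Let $\tau_a$ be the half width at half maximum of $C_a$. By (7) and Theorem 2,

$$\Lambda^{-2}\log\tau_a\to L(a^*),\qquad F(a^*)^2=\tfrac12\big[1+F(a)^2\big].\tag{14}$$

Since $a^*>a$, the half width exceeds the unit's switching time by a factor exponential in $\Lambda^2$.

## VI. Discussion

The closest earlier result is the probe calculation of [4]. Vinci and Mattia [8] studied the escape of one self-coupled population driven by a prescribed Ornstein–Uhlenbeck input. Zenari et al. [9] showed how heterogeneous self-couplings can arise from degree heterogeneity and reciprocal connections. Theorems 1 and 2 determine the input and the switching times together. To our knowledge, the laws (6), (7) and (11) have not appeared before.

A continuum of separated, marginally stable timescales is familiar from Sompolinsky's dynamical theory of spin glasses [10], as is ultrametricity in time [11]. Asymmetric couplings are expected to destroy the spin-glass phase [12]. In neural networks, hierarchies of this kind have been imposed through synapses that evolve at separated rates [13], and criticality has been obtained through plasticity [14]. In the present limit both features occur with fixed, fully asymmetric couplings.

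Several tools in the proofs are borrowed. The square-root amplification of small differences in Appendix B is known from binary networks [15]. The variance bound in Lemma 7 follows the hypercontractive method of superconcentration [16]. Appendix D uses the ground state of the continuous random energy model [17,18]. The main new steps are Lemmas 3–5, which exclude slow oscillations and recurrences in every stationary state.

The results have definite limits. They concern stationary solutions of the $N=\infty$ equations. We do not prove uniqueness at finite $\Lambda$, convergence from initial conditions, or a rate in $\Lambda$. The proofs require $\sigma>0$, so they do not cover the noiseless network of [4] with a chaotic fast population.

Equation (6) relates two observables and has no adjustable parameter. It would be interesting to test it in clustered spiking networks, where both can be measured.

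## Appendix A: Stationary states and single-unit dynamics

We write "w.h.p." for "with probability tending to one." The positive constants $c,c'$ may change from line to line. They do not depend on $\Lambda$ or on the stationary state, and they are uniform for levels in compact subsets of $(0,\infty)$. We use the standard Gaussian inequalities in [16,19].

The spectral measures of $\eta$ and $\phi(x_a)$ are $\mu$ and $\mu_a$. Thus $\mu=g^2\int\mu_a\,dF$, and $h$ has spectral measure $\mu/(1+\omega^2)$. The covariances of $h$, $z_b$ and $y$ are $K$, $K_b$ and $K_y=K+\sigma^2e^{-|\tau|}$. We put $q_\Lambda(b)=K_b(0)$. Note that $\langle y^2\rangle\le\sigma^2+g^2$ and $\langle(y(t)-y(0))^2\rangle\le c'|t|$.

*Existence.* Fix $\Lambda$ and a continuous covariance $C$ with $C(0)\le1$. Equation (4) preserves order in both the initial value and the input. The solutions started from $w=\pm1$ at time $-T$ therefore converge, as $T\to\infty$, to adapted stationary solutions $x^+\ge x^-$. These enclose every solution on $\mathbb R$ with $|w|\le1$.

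We show that they coincide by a synchronization argument (cf. [20]). Given $\eta$, drive $x^+$ and $x^-$ by independent Brownian motions. Until they meet, their distance $d$ has drift at most $2s-d$ and constant diffusion coefficient. They therefore meet almost surely. The coupling inequality and stationarity give $\langle\phi(x^+)\rangle=\langle\phi(x^-)\rangle$. With a common Brownian motion this forces $x^+=x^-$. In particular, the stationary solution has a symmetric law.

Since $|\dot w|\le2$, the map $C\mapsto\int C_a\,dF$ takes values in a fixed set of covariances with a common Hölder modulus. This set is convex and compact for locally uniform convergence. The map is continuous on it: if the covariances converge, the pairs $(y,w)$ are tight, and every limit solves (4) and so is the unique solution. The Schauder–Tychonoff theorem gives a stationary state.

*Separation of levels.* By Gaussian concentration, the maximum of $\pm y$ over an interval of length $T$ is $M(T)$ plus a term with uniformly Gaussian tails. Hence $M(jT)\le M(T)+c'\sqrt{\log j}$ for integers $j\geq1$. By Jensen's inequality, $M(T)\ge\langle\max_{[0,T]}\xi\rangle\ge c\sqrt{\log T}$ for large $T$. Thus, for large $\Lambda$ and $\delta\ge\Lambda^{-1/2}$,

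$$cb^2\le\Lambda^{-2}\log T_b\le c'b^2,\qquad T_{b+\delta}/T_b\ge e^{c\Lambda^2\delta^2}.\tag{A1}$$

The first pair of constants does not depend on $b$. Integrating $|\dot z_b|$ shows that the oscillation of $z_b$ on an interval of length $T$ satisfies

$$\|\operatorname{osc}z_b\|_2\le gT/T_b.\tag{A2}$$

*Three deterministic rules.* For the rest of this appendix, $a$ lies in a compact subset of $(0,\infty)$ and

$$s=\Lambda a,\quad \Lambda^{-1/2}\le\delta\le a/100,\quad \Delta=\Lambda\delta,\quad W=T_{a+\delta},\quad W'=T_{a-\delta}.$$

All estimates are uniform in $a$ and $\delta$. The *upper well* is $x\ge\Lambda^{1/2}/3$, and the lower well is its mirror image. For large $\Lambda$, the following rules and their mirror images hold for (4) with any continuous input.

**Holding.** If $w\ge1-1/s$ and the input stays above $-s+\Delta/2$, then $w\ge1-1/s$ persists and $x$ stays in the upper well. Indeed, at $w=1-1/s$ we have $\dot w\ge1/s-2e^{2-\Delta}>0$.

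**Settling.** If $w\ge1/5$ and the input stays above $-s/100$, then $x\ge s/6$ persists. Hence $w\ge1-1/s$ from a time $\Lambda$ later onward.

**Resetting.** Suppose that for $0\le v\le\Lambda^4$ the input at time $\theta+v$ is at least

$$e^{-v}(s+\Delta/2)-(1-e^{-v})s/4-3\log\Lambda .$$

Then every solution is in the upper well throughout this interval. At its end, $w\ge1-1/s$ and $x\ge s/2$.

To see this, note that as long as $\phi(x)\ge1/2$ we have $w\ge-e^{-v}+(1-e^{-v})/2$. Therefore

$$x\ge e^{-v}\Delta/2+(1-e^{-v})s/4-3\log\Lambda\ge\Delta/3,$$

so the condition $\phi(x)\ge1/2$ never fails. The final bounds follow from (4).

**Lemma 1.**

(i) W.h.p., $x_a$ stays in one well throughout $[0,W']$.

(ii) $K-g^2C\to0$ uniformly, and $\liminf q_\Lambda(b)\ge g^2[1-F(b)]$.

(iii) For each fixed $A$, the supremum of $|\eta(t+v)-h(t)|/\Lambda$ over $|t|\le e^{A\Lambda^2}$ and $0\le v\le2\Lambda^4$ tends to zero in probability.

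*Proof.* Let $\psi(x)=\tanh(\sqrt s\,x)\chi(x/s)$, where $\chi$ is a smooth even cutoff that equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Itô's formula and stationarity give

$$\langle\psi(x)[s\phi(x)-x]+\sigma^2\psi'(x)\rangle=-\langle\psi(x)\eta\rangle\le g .$$

The expression averaged on the left is at least $c\sqrt s$ for $|x|\le s/4$, and at least $-c'$ everywhere. Hence $P(|x|\le s/4)\to0$.

So w.h.p. $|x(-\Lambda)|>s/4$, $|y|\le\log\Lambda$ on $[-\Lambda,0]$, and $|y|\le s-\Delta/2$ on $[0,W']$. Settling and holding give (i).

By (i), $C_a\to1$ uniformly on $[0,T_{b'}]$ for $b'<a$. Averaging over this interval and using (A1) gives $\mu_a(|\omega|\le1/T_b)\to1$ for every $b<a$. Integrating over $a$ yields $\mu(|\omega|>\Lambda^{-5})\to0$, and also (ii).

The variance of $\eta(t+v)-h(t)$ therefore tends to zero uniformly. The second moment of $F$ gives $\langle(\eta(t)-\eta(0))^2\rangle\le c'\Lambda^2|t|$. By Dudley's bound, the expected supremum of $|\eta(t+v)-h(t)|$ over a unit square in $(t,v)$ is $O(\sqrt{\log\Lambda})$. Concentration and a union bound give (iii). ∎

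Let $\theta$ be a stopping time for the filtration generated by all of $\eta$ and the past of $B$. Suppose that w.h.p. it lies in a given interval of length at most $W$ and satisfies $y(\theta)\ge s-2\Delta$. On that interval $\xi\le s+2\Delta$ w.h.p., so $h(\theta)\ge-4\Delta$. By Lemma 1(iii), $\eta\ge-s/4$ on $[\theta,\theta+2\Lambda^4]$ w.h.p. The strong Markov property bounds the noise that enters after $\theta$. Thus w.h.p.

$$y(\theta+v)\ge e^{-v}y(\theta)-(1-e^{-v})s/4-\log\Lambda,\qquad 0\le v\le2\Lambda^4 .\tag{A3}$$

W.h.p. both $y$ and $-y$ reach $s+\Delta/2$ in $[0,W]$. Resetting then gives $\Theta_a\le W+\Lambda^4$. Together with Lemma 1(i) and (A1), this proves **part 1 of the Proposition**.

*The switching threshold.* For a continuous path $p$, let $X(p)$ be the unique number such that the solution of (4) with input $p-X(p)$ and $w(-2W)=0$ has $w(0)=0$. The functional $X$ is odd, and adding a constant to $p$ adds that constant to $X$.

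Linearizing (4) shows that $w(0)$ has a positive response kernel. By the implicit function theorem, $X$ is smooth and its derivative is a probability measure $\rho_p$ on $[-2W,0]$. In particular, $X$ is 1-Lipschitz in the supremum norm. So $X(y)$ and $X(y-z_b)$ are symmetric, have variance at most $\sigma^2+g^2$, and have uniformly Gaussian tails.

Let $\varepsilon=e^{-\Lambda^3}$. Call $p$ *decisive* if the following statement and its mirror image hold: every solution whose input is at least $p-X(p)+\varepsilon$ on $[-2W,W']$ is in the upper well throughout $[0,W']$.

**Lemma 2.** The path $y$ is decisive w.h.p. So is $y-z_b$, uniformly in $b\ge a+2\delta$.

*Proof.* Let $p$ be either path and put $p_0=p-X(p)$. By (A2), w.h.p. $p_0-y$ has modulus at most $\log\Lambda$ and oscillation at most $1/2$ on $[-2W,W']$.

Let $x_0$ be the solution that defines $X(p)$. Let $x$ be any solution with input $p_0+\varepsilon$. By monotonicity and symmetry it suffices to treat $x$. The difference $d=x-x_0$ obeys

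$$\dot d=-d+s[\phi(x)-\phi(x_0)]+\varepsilon.\tag{A4}$$

W.h.p. $y$ reaches $s+\Delta/2$ in $[-2W,-W]$. Let $\theta$ be the first such time. By (A3) and resetting, both solutions then spend a time $\Lambda^4$ in the upper well, where $s\phi'\le1/2$. Since $|d(\theta)|\le2s+1$, Eq. (A4) gives $d(\theta+\Lambda^4)\ge\varepsilon/2$. It also shows that this inequality persists.

On $[-2\Lambda^4,0]$, w.h.p. $|p_0|\le3\log\Lambda$, and $p_0$ changes by at most one over any time $\Lambda^{-1/2}$. Let $I=[-2\Lambda^4,-\Lambda^4]$, and suppose that one of the two solutions is at least $3$ at some $t\in I$. While it exceeds $1$ and $w\le1/5$, we have $\dot w\ge1/2$. Its value at time $t+v$ is then at least

$$3-(1+\Lambda^{1/2}v)+sv/2\ge2 .$$

So $w$ reaches $1/5$ within time $3$, and settling gives $w(0)\ge1-1/s$.

Since $w_0(0)=0$, this argument and its mirror image show that $|x_0|<3$ on $I$. If also $x<3$ on $I$, then (A4) gives $\dot d\ge[s\phi'(3)-1]d\ge d$ there. This would make $d\ge\varepsilon e^{\Lambda^4}/2>6$, which is impossible. Hence $x$ reaches $3$ in $I$, and $w(0)\ge1-1/s$.

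Finally, $p_0\ge-s+\Delta/2$ on $[0,W']$ w.h.p., so holding applies. ∎

## Appendix B: The slow field does not repeat itself

**Lemma 3.** For $0<b<b'$ there is $\gamma>0$ such that, for large $\Lambda$,

$$|K_\beta(\tau)|\le q_\Lambda(\beta)-\gamma\qquad\text{for all }0<\beta\le b\text{ and }\tau\ge T_{b'} .$$

*Proof.* Fix $\tau\ge T_{b'}$ and a sign. We compare the two replicas $x_a(t)$ and $\pm x_a(t+\tau)$. Put

$$D(\beta)=\langle[z_\beta(0)\mp z_\beta(\tau)]^2\rangle=2\int_{|\omega|\le1/T_\beta}(1\mp\cos\omega\tau)\frac{\mu(d\omega)}{1+\omega^2}.$$

This is nonincreasing in $\beta$, so it suffices to bound $D(b)$ from below. All estimates below are uniform in $\tau$ and in the sign.

*Step 1: from units to the field.* Let $\beta\in[b,b']$ and $a\in[\beta+2\delta,\beta+3\delta]$. Let $O_a$ be the event that the replicas are in opposite wells throughout $[0,T_{\beta+\delta}]$.

On $O_a$, the average of $\phi(x_a(t))\mp\phi(x_a(t+\tau))$ over this interval has modulus at least one. Writing its second moment spectrally gives

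$$P(O_a)\le2\int(1\mp\cos\omega\tau)\Big[\frac{\sin(\omega T_{\beta+\delta}/2)}{\omega T_{\beta+\delta}/2}\Big]^2\mu_a(d\omega).$$

Frequencies above $1/T_\beta$ contribute at most $16(T_\beta/T_{\beta+\delta})^2$. Integrating over $a$ and using the positive density of $F$, we obtain

$$D(\beta)\ge c\,\delta\Big[\inf_aP(O_a)-16\,(T_\beta/T_{\beta+\delta})^2\Big].\tag{B1}$$

*Step 2: noise creates a small difference.* Fix $\beta_0\in(b,b')$ and a small $\delta$ with $\beta_0+4\delta<b'$. Take $\beta=\beta_0$ in Step 1. Fix $0<\delta'\le\delta$, and put $\Delta=\Lambda\delta'$ and $W'=T_{a-\delta'}$.

Let $\theta$ be the first time in $[\tau-2W',\tau-W']$ at which $y\ge s-2\Delta$. It exists w.h.p. Add a drift $3s$ to the noise term of (2) during $[\theta,\theta+v_0]$, where $v_0=3\Delta/s$. For $v\ge v_0$ this raises $y(\theta+v)$ by at least $9\Delta e^{-v}$. Moreover,

$$e^{-v_0}(5s/4+7\Delta)\ge5s/4+\Delta/2 .$$

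By (A3), the resetting rule therefore applies from time $\theta+v_0$. W.h.p. $y\ge-s+\Delta/2$ on $[\tau-2W',\tau+W']$, so holding keeps the unit in the upper well on $[\tau,\tau+W']$.

The added drift does not affect $[0,W']$, where the unit stays in each well with probability $\frac12-o(1)$. Hence $O_a$ has probability at least $1/3$ under the modified law. By Girsanov's theorem, the density of this law has second moment at most $e^{27s\Delta/2\sigma^2}$. The Cauchy–Schwarz inequality gives

$$P(O_a)\ge\tfrac19e^{-c'\delta'\Lambda^2}.$$

Since $\delta'$ can be arbitrarily small, (B1) and (A1) yield $D(\beta_0)\ge e^{-\lambda_0}$ for some $\lambda_0=o(\Lambda^2)$.

*Step 3: faster units amplify the difference.* We claim that, for $\delta\ge\Lambda^{-1/2}$ below a small constant,

$$D(\beta)\ge c\,\delta\sqrt{D(\beta+5\delta)}\qquad\text{whenever }D(\beta+5\delta)\ge e^{-c\Lambda^2\delta^2}.\tag{B2}$$

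Write $D=D(\beta+5\delta)$ and $z=z_{\beta+5\delta}$. By Lemma 1(ii), $\langle z^2\rangle\ge q_0>0$. If $D>q_0$, the claim follows from monotonicity, so assume $D\le q_0$.

Consider the paths $y-z$ and $\pm(y-z)(\tau+\cdot)$. With probability at least $1/2$, both are decisive and their thresholds $X^1,X^2$ are bounded by a constant. Condition on such paths, and suppose $X^2\ge X^1$. The other case is symmetric.

The variables $z^1=z(0)$ and $z^2=\pm z(\tau)$ are independent of the conditioning. Their half-difference and half-sum are independent Gaussians. The first has variance $D/4$, and the second has variance between $q_0/2$ and $g^2$. So with probability at least $c\sqrt D$,

$$\tfrac12(z^2-z^1)\ge2\sqrt D,\qquad \tfrac12|z^1+z^2+X^1+X^2|\le\sqrt D .$$

On this event $z^1+X^1\le-\sqrt D$ and $z^2+X^2\ge\sqrt D$.

If $z$ oscillates by at most $\sqrt D/2$ on both windows, decisiveness now implies $O_a$, because $\varepsilon\le\sqrt D/2$. By (A1) and (A2), the oscillation bound fails with probability at most $c'e^{-2c\Lambda^2\delta^2}/D$. This term and the error term in (B1) are both $o(\sqrt D)$. This proves (B2).

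*Step 4: iteration.* Let $\lambda_*$ and $A$ be large constants, and set

$$\lambda_j=(3/4)^j\lambda_0,\qquad \delta_j=A\sqrt{\lambda_j}/\Lambda+\Lambda^{-1/2}+e^{-\lambda_j/8},\qquad \beta_{j+1}=\beta_j-5\delta_j .$$

The sum of the $\delta_j$ over all $j$ with $\lambda_j\ge\lambda_*$ is at most $o(1)+c'e^{-\lambda_*/8}$. For $\lambda_*$ large, these steps therefore keep $\beta_j$ above $b$.

If $D(\beta_j)\ge e^{-\lambda_j}$ and $\lambda_j\ge\lambda_*$, then (B2) gives

$$D(\beta_{j+1})\ge c\,e^{-5\lambda_j/8}\ge e^{-\lambda_{j+1}}.$$

Stopping when $\lambda_j<\lambda_*$, we obtain $D(b)\ge e^{-\lambda_*}$. ∎

By Helly's theorem, we now pass to a subsequence along which $q_\Lambda(b)\to q(b)$ for all $b>0$. Lemma 1 gives $q>0$ and $q(0+)=g^2$. For $b<b'<b''$, the spectral representation gives

$$K_b(T_{b'})\ge2q(b'')-q(b)-o(1).$$

By Lemma 3, **$q$ is strictly decreasing**.

## Appendix C: The hierarchy of correlations

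From now on, $X_a$ denotes the threshold functional with $\delta=\Lambda^{-1/2}$. For a given level $b$, let $Z_a(t)=X_a((y-z_b)(t+\cdot))$. The variable $z_b(t)$ is independent of $Z_a(t)$ and has a bounded density. So for fixed $a<b$, Lemma 2 and (A2) give

$$\phi(x_a(t))=\operatorname{sgn}[z_b(t)+Z_a(t)]+o(1)\quad\text{in mean square.}\tag{C1}$$

For centered Gaussians $z,z'$ with variance $q_\Lambda(b)$ and covariance $k$, put

$$\Psi_k(u,u')=\langle\operatorname{sgn}(z+u)\operatorname{sgn}(z'+u')\rangle .$$

Then $\partial_k\Psi_k=\partial_1\partial_2\Psi_k$, and this equals four times the density of $(z,z')$ at $(-u,-u')$. It is nonnegative. If $|k|\le q_\Lambda(b)-\gamma$, it and each of its derivatives are bounded in terms of $\gamma$. Define

$$G_b(k)=g^2\int^b\langle\Psi_k(Z_a,Z_a')\rangle\,dF(a).$$

Here $Z_a,Z_a'$ are independent copies of $Z_a(0)$, and $\int^b$ runs over $0<a<b-2\Lambda^{-1/2}$.

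We use Gaussian interpolation in the following form. Suppose two jointly Gaussian centered paths have fixed marginal laws, and their cross-covariance $R^{(r)}(u,u')$ is affine in $r$. Let $X^1,X^2$ be their thresholds, with derivatives $\rho^1,\rho^2$. For smooth $\Psi$ with bounded derivatives,

$$\frac d{dr}\langle\Psi(X^1,X^2)\rangle=\Big\langle\partial_1\partial_2\Psi(X^1,X^2)\iint\partial_rR^{(r)}\,d\rho^1d\rho^2\Big\rangle.\tag{C2}$$

This follows from the finite-dimensional formula by polygonal approximation of the paths.

**Lemma 4.** For each $\gamma>0$ there is $\kappa>0$ such that, for every fixed $b$,

$$G_b'(k)\le1-\kappa+o(1)\qquad\text{uniformly in }|k|\le q_\Lambda(b)-\gamma .$$

*Proof.* Write $q_*=q_\Lambda(b)$. We may assume $q_*\ge\gamma$. Expand the odd function $m_a(z)=\langle\operatorname{sgn}(z+Z_a)\rangle$ in the orthonormal Hermite polynomials $H_j(z/\sqrt{q_*})$, with coefficients $\hat m_j(a)$. Mehler's formula gives

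$$G_b'(k)=\sum_{j\text{ odd}}jA_j(k/q_*)^{j-1},\qquad A_j=\frac{g^2}{q_*}\int^b\hat m_j(a)^2\,dF(a).$$

We first show that, for each fixed $J$,

$$\limsup\sum_{j\le J}jA_j\le1 .\tag{C3}$$

Take continuity points $b_1<b_2<b$ of $q$, and put $\zeta=z_{b_1}-z_{b_2}$. Its variance $\nu$ tends to $q(b_1)-q(b_2)>0$. The stationary processes

$$Y_j=\nu^{-1/2}\zeta\,H_{j-1}(z_b/\sqrt{q_*}),\qquad 1\le j\le J,$$

are orthonormal at each time. Their spectral measures are convolutions of those of $\zeta$ and $z_b$. By (A1), for any small $\epsilon>0$ they are eventually supported in the band $1/T_{b_2+\epsilon}<|\omega|\le1/T_{b_1-\epsilon}$.

Let $a<b_1$. The sign in (C1) at level $b_1$ depends on $\zeta(0)$ and $z_b(0)$ only through their sum. Gaussian integration by parts, followed by (C1) at level $b$, gives

$$\langle\phi(x_a)Y_j\rangle=\sqrt{j\nu/q_*}\,\langle\phi(x_a)H_j(z_b/\sqrt{q_*})\rangle+o(1)=\sqrt{j\nu/q_*}\;\hat m_j(a)+o(1).$$

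By Bessel's inequality, the $\mu_a$-mass of the band is at least the sum of the squares of these numbers. Integrate against $g^2dF$ over $a<b_1$. The $\mu$-mass of the band tends to $q(b_1-\epsilon)-q(b_2+\epsilon)$. Let $\epsilon\to0$, divide by $q(b_1)-q(b_2)$, and then let $b_1\uparrow b$. This proves (C3).

The functions $m_a(\sqrt{q_*}\,\cdot)$ are odd, nondecreasing and bounded by one. By Chebyshev's inequality, they are at least $1/2$ beyond $2\sqrt{(\sigma^2+g^2)/\gamma}$. Such functions form a compact subset of Gaussian $L^2$ that contains no linear function. Hence there are $J$ and $\kappa_0>0$, independent of $a$, $b$ and $\Lambda$, with

$$\sum_{3\le j\le J}\hat m_j^2\ge\kappa_0\hat m_1^2 .$$

By (C3), $A_1\le(1+\kappa_0)^{-1}+o(1)$.

Finally, $|k|/q_*\le r:=1-\gamma/g^2$ and $\sum A_j\le g^2/\gamma$, so the tail of the series is uniformly small. Thus (C3) gives $G_b'(k)\le A_1+r^2(1-A_1)+o(1)$, which proves the lemma. ∎

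**Lemma 5.** Let $R_b=K_y-K_b$ be the covariance of $y-z_b$. If $b$ is a continuity point of $q$ and $b'>b$, then $\sup_{\tau\ge T_{b'}}|R_b(\tau)|\to0$.

*Proof.* Write $\nabla f(\tau)=f(\tau+v)-f(\tau)$, and let

$$e(b,b')=\limsup\ \sup\{|\nabla K(\tau)|:\ \tau\ge T_{b'},\ 0\le v\le T_b\}.$$

At a continuity point $b$, the spectral representation and (A1) show that $K_b(\tau)$ equals the average of $K$ over $[\tau,\tau+T_b]$, up to a uniform $o(1)$. Thus

$$\sup_{\tau\ge T_{b'}}|R_b(\tau)|\le e(b,b')+o(1).\tag{C4}$$

It remains to prove that $e$ vanishes.

Fix $0<b_1<b_2$. Take $\gamma$ from Lemma 3 for this pair, and $\kappa$ from Lemma 4. We claim that there is $e_0>0$ with the following property. Suppose $b\le b_1$ is a continuity point, $b'\ge b_2$, and $e(b,b')\le e_0$. Then

$$e(\beta,b'')\le\frac{4g^2}{\kappa}[F(\beta)-F(b)]_+\qquad\text{for }\beta\le b_1,\ b''>b'.\tag{C5}$$

To prove this, let $v\le T_\beta$ and $\tau\ge T_{b'}+T_b$. For $a<b$, (C1) gives, uniformly in $\tau$,

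$$C_a(\tau)=\langle\Psi_{K_b(\tau)}(Z_a(0),Z_a(\tau))\rangle+o(1).$$

Interpolate linearly between the lags $\tau$ and $\tau+v$, both in the parameter $k$ and in the cross-covariance of the two fast paths. By (C2), the derivative along the interpolation is

$$\Big\langle\partial_1\partial_2\Psi_k\cdot\Big[\nabla K_b(\tau)+\iint\nabla R_b(\tau+u'-u)\,\rho^1(du)\rho^2(du')\Big]\Big\rangle .$$

Here $|u'-u|=o(T_b)$, and $K_b$ changes by $o(1)$ over such times. The $\rho^i$ are probability measures. So the square bracket has modulus at most $\sup_{\tau'\ge\tau-T_b}|\nabla K(\tau')|+o(1)$.

A second application of (C2), now to $\partial_1\partial_2\Psi_k$, replaces the fast paths by independent ones. By (C4), the error is at most $c'e_0+o(1)$. Lemmas 3 and 4 then give, for $e_0$ small enough,

$$g^2\int^b\langle\partial_1\partial_2\Psi_k\rangle\,dF\le G_b'(k)+c'e_0+o(1)\le1-\kappa/2+o(1).$$

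Units with $a>\max\{b,\beta\}$ contribute $o(1)$ to $\nabla K$, by Lemma 1(i). For the remaining units use $|\nabla C_a|\le2$. Altogether,

$$|\nabla K(\tau)|\le(1-\kappa/2)\sup_{\tau'\ge\tau-T_b}|\nabla K(\tau')|+2g^2[F(\beta)-F(b)]_++o(1).$$

For any fixed $j$, eventually $T_{b''}\ge T_{b'}+jT_b$. Iterate the inequality $j$ times, take the upper limit in $\Lambda$, and let $j\to\infty$. This proves (C5).

Lemma 1 gives $e(b,b_2)\le2g^2F(b)\le e_0$ for small $b$. Now advance $b$ through finitely many continuity points, increasing $F$ by at most $\kappa e_0/4g^2$ at each step. By (C5) the bound $e\le e_0$ is preserved, at the cost of an arbitrarily small increase in $b'$. It therefore holds at every continuity point $b\le b_1$ and every $b'>b_2$.

One more use of (C5), with $\beta\le b$, gives $e(\beta,b'')=0$ for all $\beta<b_1$ and $b''>b_2$. Since $b_1<b_2$ were arbitrary, $e(b,b')=0$ whenever $b<b'$. ∎

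**Lemma 6.** The function $q$ is continuous, and part 2 of the Proposition holds.

*Proof.* Let $\tau$ have level $b$, and let $\beta<b<\beta'$ with $\beta$ a continuity point. By Lemma 5, $K(\tau)=K_\beta(\tau)+o(1)$. The spectral representation gives

$$|K_\beta(\tau)-q(\beta')|\le q(\beta)-q(\beta')+o(1).$$

Hence $K(\tau)\to q(b)$ whenever $b>0$ is a continuity point.

Suppose that $q$ has a jump of size $2\gamma$ at $b_0$. Choose continuity points $b<b_1<b_0<b_2$. For $\tau\in[T_{b_1},T_{b_2}]$, put $k=K_b(\tau)$, so that $g^2C(\tau)=k+o(1)$.

By (C1), (C2) and Lemmas 3 and 5, the units with $a<b$ contribute $G_b(k)+o(1)$ to $g^2C(\tau)$. Those with $a>b_2$ contribute $g^2[1-F(b_2)]+o(1)$. Therefore

$$\big|k-G_b(k)-g^2[1-F(b_2)]\big|\le g^2[F(b_2)-F(b)]+o(1).$$

As $\tau$ crosses its interval, $k$ moves continuously from $q(b_1)+o(1)$ to $q(b_2)+o(1)$. It therefore covers $[q(b_0+),q(b_0+)+\gamma]$. By Lemma 4, $k-G_b(k)$ increases by at least $\kappa\gamma-o(1)$ on this range, with $\kappa$ independent of $b$. This contradicts the last display when $b$ and $b_2$ are close to $b_0$. So $q$ is continuous.

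This proves the statement about $C$ at positive finite levels, and Lemma 1 proves it at level zero. At a lag of level $b<a$, $K_a(\tau)\to q(a)$ by (A2). For $b>a$, Lemma 5 gives $K_a(\tau)=K(\tau)+o(1)$. The case $b=a$ follows from the continuity of $q$. At level $\infty$, Lemma 5 gives $|K(\tau)|\le q(\beta)+o(1)$ for every $\beta$. ∎

These limits hold along arbitrary sequences of lags. They are therefore uniform on bounded ranges of $M(\tau)/\Lambda$.

**Lemma 7.** Part 3 of the Proposition holds.

*Proof.* Let $X(t)=X_a(y(t+\cdot))$, and let $\rho$ be the derivative of $X_a$ at $y$.

*The threshold is slow.* Let $0\le v\le W'$, and suppose that $y$ and $y(v+\cdot)$ are both decisive. If $X(0)$ and $X(v)$ differed by more than $2\varepsilon$, some constant shift of $y$ would put a solution in one well on $[0,W']$ and in the other on $[v,v+W']$. These intervals intersect, so this is impossible. By Lemma 2 and the Gaussian tails of $X$,

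$$\sup_{0\le v\le W'}\|X(v)-X(0)\|_2\to0 .$$

Hence, for each $\beta<a$, the spectral mass of $X$ above frequency $1/T_\beta$ tends to zero.

*The measure $\rho$ is spread out.* Take $0<\beta_0<\beta_1<\beta_2<a$ and put $\zeta=z_{\beta_1}-z_{\beta_2}$. By the previous step, $\langle X(0)\zeta(t)\rangle\to0$ uniformly in $t$. Gaussian integration by parts turns this into

$$\Big\langle\int(K_{\beta_1}-K_{\beta_2})(u-t)\,\rho(du)\Big\rangle\to0 .$$

By Lemma 6, the integrand is at least $-o(1)$ for $u,t\in[-2W,0]$. For $|u-t|\le T_{\beta_0}$ it tends to $q(\beta_1)-q(\beta_2)>0$. Partition $[-2W,0]$ into consecutive intervals $I_j$ of length $T_{\beta_0}$, the last possibly shorter. It follows that

$$\epsilon_\Lambda:=\max_j\langle\rho(I_j)\rangle\to0 .$$

*The variance of the threshold.* Let $\rho_r$ be the derivative of $X_a$ at $ry+\sqrt{1-r^2}\,y'$, where $y'$ is an independent copy of $y$. By (C2),

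$$\langle X(0)^2\rangle=\int_0^1\Big\langle\iint K_y(u-u')\,\rho(du)\rho_r(du')\Big\rangle dr .$$

If $u$ and $u'$ lie in intervals that are neither equal nor adjacent, then $K_y(u-u')\le q(\beta_0)+o(1)$. For the other pairs, Gaussian hypercontractivity and $\rho(I_j)\le1$ give

$$\sum_{|i-j|\le1}\langle\rho(I_i)\rho_r(I_j)\rangle\le3\sum_j\|\rho(I_j)\|_{1+r}^2\le3\,\epsilon_\Lambda^{(1-r)/(1+r)} .$$

The integral of the right side over $r$ tends to zero. Letting $\beta_0\uparrow a$, we find $\limsup\langle X(0)^2\rangle\le q(a)$.

Now take $b>a$. By (A2), $X(0)=z_b(0)+Z_a(0)+o(1)$ in mean square, and the two terms are independent. Hence $\langle Z_a(0)^2\rangle\le q(a)-q(b)+o(1)$. The variance of $z_a-z_b$ obeys the same bound. Since $q$ is continuous and $z_a(0)$ has a bounded density, letting $b\downarrow a$ in (C1) completes the proof. ∎

## Appendix D: The maximum of the mean field

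Here we prove Theorem 2. Pass to a subsequence along which $\Lambda^{-2}\log T_b\to\ell(b)$ for all $b>0$, and put $\ell(0)=0$. By (A1), $\ell$ is strictly increasing and $cb^2\le\ell(b)\le c'b^2$. Its generalized inverse $\mathcal M$ is continuous, and

$$M(e^{\Lambda^2\lambda})/\Lambda\to\mathcal M(\lambda).$$

Fix $\lambda>0$. By Lemma 6 and (9), uniformly for $\Lambda\le\tau\le e^{\Lambda^2\lambda}$,

$$\tfrac12\langle[y(\tau)-y(0)]^2\rangle=V\big(\mathcal M(\Lambda^{-2}\log\tau)\big)+o(1).\tag{D1}$$

For shorter lags the left side is at most $\sigma^2+o(1)$.

*Comparison with a tree.* Define

$$A(u)=V(\mathcal M(\lambda))-V(\mathcal M(\lambda-u))\quad(0\le u<\lambda),\qquad A(\lambda)=V(\mathcal M(\lambda)).$$

Take a binary tree of depth $k\sim\lambda\Lambda^2/\log2$. Attach centered Gaussians to its leaves, with covariance $A(\lambda j/k)$ for two leaves whose last common ancestor is in generation $j$. This is the continuous random energy model. Its expected maximum, divided by $\Lambda$, converges to

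$$\sqrt2\int_0^\lambda\sqrt{\bar A'(u)}\,du,$$

where $\bar A$ is the least concave majorant of $A$ [17, Theorem 3.1]. Smoothness of $A$ is not required for this result; see [18, Sec. 1.1].

We compare $y$ with the tree by the Sudakov–Fernique inequality. Errors $o(1)$ in the mean squared increments are harmless. They can be absorbed by adding independent Gaussians of variance $o(1)$, which changes the expected maximum by $o(\Lambda)$.

For the upper bound, sample $y$ on a grid of mesh $1/\Lambda$. This also changes the expected maximum by $o(\Lambda)$. Assign the grid points to leaves in their natural order. Two points in a subtree with $2^j$ leaves are at most $2^j/\Lambda$ apart. By (D1), their mean squared increment is at most that of the tree plus $o(1)$.

For the lower bound, let $P$ be a power of two of order $\Lambda$. Sample at the times $\Lambda\sum_id_i(2P)^i$ with digits $0\le d_i<P$, using as many digits as fit in $[0,e^{\Lambda^2\lambda}]$. There are $e^{\Lambda^2[\lambda+o(1)]}$ such times. The highest digit at which two of them differ determines the logarithm of their distance up to $O(\log\Lambda)$. By (D1), their mean squared increments agree with those of the tree up to $o(1)$.

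We conclude that

$$\mathcal M(\lambda)=\sqrt2\int_0^\lambda\sqrt{\bar A'}\,du=\max\Big\{\int\alpha\,dA:\ \tfrac12\int_{[0,u]}\alpha^2dA\le u\ \text{ for all }u\le\lambda\Big\}.\tag{D2}$$

The second equality is the variational form given in [18], and can be checked as follows. The function $\alpha_*=\sqrt{2/\bar A'}$ is nondecreasing and changes only where $A=\bar A$. Integration by parts shows that it is admissible and attains the stated value. For any admissible $\alpha$, the inequality $\alpha\le\alpha^2/2\alpha_*+\alpha_*/2$ and the monotonicity of $1/\alpha_*$ give the matching upper bound.

*Continuity of $\ell$.* Suppose that $\mathcal M$ were constant on $[\lambda,\lambda+\epsilon]$. The function $A$ for $\lambda+\epsilon$ would then be the one for $\lambda$, shifted by $\epsilon$. The shifted maximizer, multiplied by $\sqrt{1+\epsilon/\lambda}$, would be admissible and give a larger value. This is a contradiction. So $\mathcal M$ is strictly increasing and $\ell$ is continuous.

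*Solving for $\ell$.* Put $E_f(a)=\frac12\int_0^{V(a)}f'^2dv$. In (D2), set $\lambda=\ell(b)$, $v=V(b)-A(u)$ and $f'=\alpha$. The final jump of $A$ corresponds to $0\le v\le\sigma^2$, where a constant slope is optimal. We obtain

$$b=\max\big\{f(V(b)):\ f(0)=0,\ E_f(b)\le\ell(b),\ E_f(b)-E_f(a)\le\ell(b)-\ell(a)\text{ for }0\le a\le b\big\}.\tag{D3}$$

Let $f$ be a maximizer, and suppose that $f(V(a))<a$ for some $0<a<b$. Replace its slope on $[0,V(a)]$ by that of a maximizer for $a$. The constraints add, so the new function is admissible, and its endpoint is larger. This is impossible. Hence $f$ is admissible in (11), and $L(b)\le E_f(b)\le\ell(b)$.

Conversely, suppose that some $f$ admissible in (11) for $b$ has $E_f(b)<\ell(b)$. Let $a_*$ maximize $\ell-E_f$ on $[0,b]$. The maximum is positive, so $a_*>0$. Then $f$ satisfies the constraints of (D3) for $a_*$, with $E_f(a_*)<\ell(a_*)$. Increasing its slope slightly on $[0,\sigma^2]$ preserves these constraints and makes its endpoint exceed $a_*$. This contradicts (D3).

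Thus $\ell=L$ along every subsequence. The remaining assertions of Theorem 2 follow from the Proposition and (9). ∎
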